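# On the Capacity-Achieving Inputs of Consistent Stationary and Ergodic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Armand showed that the capacity of a finite-alphabet consistent stationary and ergodic (SE) channel is the supremum of its information rate over SE inputs. We show that, apart from discarding inputs of zero entropy rate, this input set cannot be reduced. Every SE process of positive entropy rate is the only stationary capacity-achieving input of some channel in the class, with a suitable finite output alphabet. Any finite family of such processes can be prescribed, together with any positive capacity not exceeding their entropy rates.

We then locate two exact thresholds in terms of $m(n)$, the largest information that past outputs carry about the next $n$ outputs when the input is fixed. If $m(n)=o(n)$, the supremum is attained, and no linear bound on $m(n)$ ensures this. If $\liminf m(n)/\log n<1$, all stationary capacity-achieving inputs have the same output law. This fails under every growth bound $\psi(n)$ with $\liminf\psi(n)/\log n\ge1$.

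## I. Background

A capacity formula becomes easier to use whenever its supremum is confined to a smaller set of inputs. For channels with memory, the classical reduction is

$$C=\sup_{\text{SE }\mu}I(\mu),\tag{1}$$

where $I(\mu)$ is the information rate of the input law $\mu$. Formulas of this kind go back to Feinstein [2] and Breiman [3] for finite-memory channels, where Breiman also showed that the supremum is attained.

Nguyen and Armand [1, Theorem 11] proved (1) for *consistent SE channels*, whose output memory may be infinite. They used stationarity to derive converging upper bounds on the capacity of a bit-patterned media recording channel, and they left the uniqueness of the optimizer open. We ask three questions about their class:

- Can the input set in (1) be reduced further?
- Is the supremum attained, and does their upper-bounding method always converge?
- When is the optimum unique?

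For memoryless channels, optimal inputs are far from arbitrary. On a binary-input channel of positive capacity, each letter has optimal probability at least $1/e$ [6], although a freely chosen cost function removes such restrictions [7]. For certain deterministic channels with memory, one can decide whether a Markov input is optimal [8].

The closest precedents for our results lie in ergodic theory and statistical mechanics. Every ergodic measure on a full shift is the unique equilibrium state of some continuous potential [9], and the unique maximizing measure of some continuous function [10]. Those theorems choose a linear term of the objective freely. A channel without input costs offers no such term, so we use a direct construction. Our uniqueness proof adapts the energy-entropy argument of Thouless [11] and Simon and Sokal [12]. Our examples of non-uniqueness draw on Hofbauer's run-length potentials [13] and on the inverse-square Ising chain [14], [15].

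The main device is the one-time pad. In a consistent stationary channel, a window of outputs may reveal nothing about distant inputs. A function of a long input stretch can nevertheless be delivered, if it is added to a pad that was output before the stretch began. We use this to release information in stages. Each stage favors the prescribed inputs and corrects the error left by the earlier stages.

### A. Mathematical Conventions

Input and output alphabets are finite, logarithms are to base 2, and $h_2$ is the binary entropy function. Stationary processes are extended to be two-sided. We write $X_u^v=(X_u,\dots,X_v)$ and $X^n=X_1^n$, while $X$ denotes the whole process. Entropy rates are written $\bar H(X)$ or $\bar H(\mu)$, and

$$\bar H(Y|X)=\lim_n\tfrac1nH(Y^n|X)=H(Y_1|Y_{-\infty}^0,X).$$

### B. Definitions

By Kolmogorov's extension theorem, a consistent stationary channel in the sense of [1] amounts to a shift-covariant family of output laws $W_x$, $x\in\mathcal X^{\mathbb Z}$, with the following property. The law of $Y_u^v$ depends only on $x_{u-\lambda_-}^{v+\lambda_+}$, for fixed integers $\lambda_\pm\ge0$. Put $\lambda=\lambda_-+\lambda_+$. The channel is SE if, in addition, every SE input makes $(X,Y)$ ergodic.

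Besides (1), we use the following inequality from [1, Appendix B]. It holds on a consistent SE channel for every input law, stationary or not:

$$I(X;Y^n)\le(n+\lambda)C.\tag{2}$$

For stationary $\mu$ we have $I(\mu)=\bar H(Y)-\bar H(Y|X)$. We call $\mu$ *optimal* if it is stationary and $I(\mu)=C$. The rate $I(\mu)$ is the average of the rates of the ergodic components of $\mu$ [4]. Hence $\mu$ is optimal if and only if almost all its components are.

**Definition 1.** The *output memory* of a channel is

$$m(n)=\sup_xI_x(Y_1^n;Y_{-\infty}^0),$$

where $I_x$ is mutual information under $W_x$.

This is a conditional version of predictive information [16], and it is non-decreasing in $n$.

**Lemma 2.** For every stationary input $\mu$,

$$0\le H(Y^n|X)-n\bar H(Y|X)\le m(n),\qquad I(X;Y^n)\ge nI(\mu)-m(n).$$

*Proof.* By the chain rule, the difference in the first statement is $I(Y^n;Y_{-\infty}^0|X)$. The second statement follows because $H(Y^n)\ge n\bar H(Y)$. ∎

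### C. State-Driven Channels and the DID Channel Model

Call a channel *state-driven* if $Y_i=f(X_{i-\lambda_-}^{i+\lambda_+},Z_i)$, where $Z$ is a finite-valued stationary mixing process independent of the input. Such a channel is consistent SE, because the product of an ergodic process and a mixing one is ergodic. The dependent insertion-deletion (DID) channel of [5], [1] is the case $Y_i=X_{i-Z_i}$, with $Z$ a stationary binary Markov chain whose transition probabilities lie in $(0,1)$.

### D. Summary of Contributions and Structure

Section II introduces the building blocks. Section III gives the main result, Theorem 6, which characterizes the nonempty finite sets that occur as the set of SE optimal inputs. Section IV shows that sublinear output memory is the threshold for existence of an optimal input and for convergence of the upper-bounding method of [1]. Section V determines the threshold for uniqueness of the optimal output, and shows that its constant is sharp even for state-driven channels. Section VI concludes. The longer proofs are in the appendices.

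## II. Masked Channels

Let $\xi$ be a stationary mixing process. Let $K_i,K_i'$, $i\in\mathbb Z$, be independent uniform elements of $\{0,1\}^b$, independent of $\xi$.

**Definition 3.** A *link rule* is a shift-covariant rule that, given $(x,\xi)$, declares some pairs $(j,i)$ with $j<i$ to be links and gives each a message $M_i\in\{0,1\}^b$. It must satisfy two conditions:

1. No two links have the same left end or the same right end.
2. Whether $(j,i)$ is a link, and its message, are determined by $\xi$ and $x_j^i$.

We call $i$ *linked* if it is a right end. The associated *masked channel* outputs

$$Y_i=(A_i,K_i,G_i),\qquad G_i=\begin{cases}K_j\oplus M_i&\text{if }(j,i)\text{ is a link},\\ K_i'&\text{if }i\text{ is not linked},\end{cases}$$

where the side output $A_i$ is a finite-valued, time-invariant function of $\xi$ and $x_{i-\lambda_-}^i$.

**Lemma 4.** A masked channel is consistent SE, with $\lambda_+=0$.

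*Proof.* Fix a window $[u,v]$ and condition on $\xi$ and $K_u^v$. The side outputs, the links inside the window and their messages are determined by $x_{u-\lambda_-}^v$. Every other $G_i$ in the window contains its own pad, either $K_i'$ or some $K_j$ with $j<u$. These symbols are therefore independent and uniform, whatever the input is. For an SE input, $(X,Y)$ is a stationary function of the ergodic process $(X,\xi,K,K')$, so it is ergodic. ∎

We often organize links by *labels*. Given independent fair bits $V_i$, set $\kappa_i=k$ when $V_{i-k+1}^i=10^{k-1}$. Then $P(\kappa_i=k)=2^{-k}$ and $H(\kappa_0)=2$. The labels $\kappa_1^n$ are determined by $\kappa_0$ and $V^n$.

We also need long bursts that cost little memory.

**Lemma 5.** For any sequence $\eta_n\to0$ there is a stationary mixing Markov chain $\zeta$ on $\{0,1,2,\dots\}$ with $P(\zeta_0=j)=2^{-j-1}$ such that $P(\zeta_1,\dots,\zeta_n\text{ are all nonzero})\ge\eta_n$ for all large $n$.

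*Proof.* Choose $n_1<n_2<\cdots$ with $\eta_n\le2^{-j-2}$ for $n\ge n_j$, and put $\theta_j=1/(2n_{j+1})$. The chain moves from $j\ge1$ to $0$ with probability $\theta_j$, moves from $0$ to $j$ with probability $2^{-j}\theta_j$, and otherwise stays. It is irreducible, aperiodic and reversible for the stated law. For $n_j\le n\le n_{j+1}$, the probability in question is at least $2^{-j-1}(1-\theta_j)^n\ge2^{-j-2}$. ∎

## III. Channels with Prescribed Optimal Inputs

### A. Realization Theorem

**Theorem 6.** Let $\mu_1,\dots,\mu_s$ be distinct SE laws on a finite alphabet $\mathcal X$, and let $c>0$. The following are equivalent:

1. $\bar H(\mu_j)\ge c$ for every $j$.
2. Some consistent SE channel with input alphabet $\mathcal X$ has capacity $c$, and its optimal inputs are exactly the mixtures of $\mu_1,\dots,\mu_s$.

The channel can be chosen with $\lambda=0$, $m(n)=o(n)$ and output alphabet $\{0,1\}^{1+2\lceil3c\rceil}$.

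*Proof.* The second statement implies the first because $I(\mu)\le\bar H(\mu)$. We outline the other direction here and prove it in Appendix A.

Put $\delta_k=c2^{-k}$. At the positions with label $k$, the channel sends a short description of each long input block that is typical for some $\mu_j$. After $k$ stages, no stationary input has rate above $c-\delta_k$, and each $\mu_j$ has rate at least $c-2\delta_k$. Any other SE input gains only $o(\delta_k)$ from all later stages together. ∎

Thus no SE process of positive entropy rate can be excluded as a candidate optimum. In particular, one cannot require the optimal input to be mixing, Markov, reversible or of full support. An i.i.d. source with $P(X_i=1)=10^{-6}$ is the unique optimum of some channel, with no cost constraint.

### B. Importance of Long Output Memory

The bound $m(n)=o(n)$ in Theorem 6 cannot be replaced by any fixed sublinear rate.

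**Proposition 7.** For every non-negative $\psi(n)=o(n)$, some binary SE process of positive entropy rate is optimal for no consistent SE channel with $C>0$ and $m(n)=O(\psi(n))$.

*Proof.* Suppose $\mu$ is optimal for such a channel, and let $q(n)=\mu(X^n=0^n)$. Condition on whether $X_{1-\lambda_-}^{n+\lambda_+}$ is all zero. Lemma 2 and (2) give

$$nC-m(n)\le I(X;Y^n)\le1+(1-q(n+\lambda))(n+\lambda)C.$$

Hence $nq(2n)=O(\psi(n)+1)$. Now take $\zeta$ from Lemma 5 with $\eta_{2n}=\sqrt{(\psi(n)+1)/n}$. Let $X_i=0$ when $\zeta_i\ne0$, and let $X_i$ be an independent fair bit otherwise. This process is SE, has positive entropy rate and violates the bound. ∎

## IV. Existence of Optimal Inputs and Tightness of the Upper Bounds

The upper bounds of [1, Section V] replace $\bar H(Y)$ by $H(Y_L|Y^{L-1})$ and replace $\bar H(Y|X)$ by a lower estimate. The best bound obtainable in this way is

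$$\bar C_L=\sup_{\text{stationary }\mu}\big[H(Y_L|Y^{L-1})-\bar H(Y|X)\big]\ge C.$$

**Theorem 8.**

1. A consistent SE channel with $m(n)=o(n)$ has an SE optimal input, and $\bar C_L-C\le(m(L)+\lambda C)/L\to0$.
2. For every $\gamma\in(0,1]$, some consistent SE channel with $m(n)\le\gamma n$ has capacity $\gamma$ and no optimal input.
3. For every $\gamma\in(0,1]$ and $\epsilon>0$, some consistent SE channel with $m(n)\le\gamma n$ has $C\le\epsilon$ and $\bar C_L\ge\gamma$ for all $L$.

*Proof.* The existence claim follows Breiman's argument [3]. By Lemma 2, $\bar H(Y|X)$ is a uniform limit of weakly continuous functions of $\mu$. Also $\bar H(Y)=\inf_nH(Y^n)/n$ is upper semicontinuous. So $I$ attains its maximum on the compact set of stationary laws, and therefore at an ergodic component. The bound on $\bar C_L$ follows from $H(Y_L|Y^{L-1})\le H(Y^L)/L$, Lemma 2 and (2).

For the examples, take $\mathcal X=\{0,1,\#\}$, $b=1$ and an integer $R\ge1$. Call $(t-r,t+r)$ *eligible* if $r\ge R$ and the word $x_{t-r}^{t+r}$ has exactly one $\#$, at its center. The side outputs $A_i$ are i.i.d. Bernoulli$(\gamma)$, and an eligible pair is a link if $A_{t+r}=1$. Either end of an eligible pair determines its center, so Lemma 4 applies.

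Let $E_i$ indicate that $i$ is the right end of an eligible pair, and put $h_0=h_2(\gamma)+2$. With either choice of message below, $H(Y_i)\le h_0$ and $H(Y_i|Y_{-\infty}^{i-1})=h_0-\gamma E_i$ under $W_x$. Consequently

$$m(n)\le\gamma n,\qquad \bar H(Y|X)=h_0-\gamma P(E_0=1).$$

For part 2, take $R=1$ and $M_i=x_i$. A stationary input always has $P(E_0=1)<1$. Indeed, $E_0=0$ when $X_0=\#$, and $E$ vanishes if $\#$ never occurs. Thus $I(\mu)<\gamma$. Now place $\#$ at every $n$th position, with a uniform phase, and fair bits elsewhere. The output is i.i.d. with entropy $h_0$, and the rate is $\gamma(1-1/n)$. Hence $C=\gamma$.

For part 3, take $R\ge4$ and $M_i=0$. Each run of ones in $E$ starts exactly $R$ positions after the corresponding $\#$ and is preceded by $R$ zeros. So $E$ determines the eligible pairs, and $P(E_0\ne E_1)\le2/R$. The output depends on the input only through $E$. Therefore $C\le h_2(2/R)$, which is at most $\epsilon$ for large $R$.

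Under the periodic input above, $P(E_0=1)=1-R/n$. A window without $\#$ contains no link and has i.i.d. outputs. Hence $H(Y_L|Y^{L-1})\to h_0$ as $n\to\infty$, which gives $\bar C_L\ge\gamma$. ∎

## V. Uniqueness of the Optimal Output

Optimal inputs can fail to be unique for trivial reasons, such as a duplicated input letter. For memoryless channels, it is the optimal output law that is always unique. We determine how much memory this property tolerates.

### A. Uniqueness Theorem

**Theorem 9.** If a consistent SE channel satisfies $\liminf_nm(n)/\log n<1$, then all its optimal inputs induce the same output law.

*Proof.* Suppose not. By ergodic decomposition, there are SE optimal inputs $\mu_0,\mu_1$ with distinct ergodic output laws $Q_0,Q_1$. Choose $d$ and $g:\mathcal Y^d\to\mathbb R$ with $\mathbb E_{Q_0}g<0<\mathbb E_{Q_1}g$. We alternate between the two inputs and send additional information in the switching times.

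Fix $k$, let $n$ be large, and put $\tau_0=0$ and $\tau_{k+1}=N=2(k+1)n$. For $1\le j\le k$, let $\tau_j$ be uniform on $(2jn,2jn+n]$. For $0\le j\le k$, let $X^{(j)}\sim\mu_{j\bmod2}$. Take all these variables independent, and send $X_i=X_i^{(j)}$ for $\tau_j<i\le\tau_{j+1}$. Outside $[1,N]$, send a constant.

Let $\Delta_j=(\tau_j+\lambda_-,\tau_{j+1}-\lambda_+]$, an interval of length at most $3n$. Given $\tau$, the pair $(X^{(j)},Y_{\Delta_j})$ has its stationary law under $\mu_{j\bmod2}$. By (2), independence and Lemma 2,

$$\begin{aligned}(N+\lambda)C&\ge\sum_{j=1}^kI(\tau_j;Y^N)+\sum_{j=0}^kI(X^{(j)};Y_{\Delta_j}|\tau)\\&\ge\sum_{j=1}^kI(\tau_j;Y^N)+(N-(k+1)\lambda)C-(k+1)m(3n).\end{aligned}\tag{3}$$

For odd $j$, let $\hat\tau_j$ minimize $\Sigma_t=\sum_{i=1}^tg(Y_i^{i+d-1})$ over $t\in(2jn,2jn+n]$. Apart from at most $d+\lambda$ bounded terms, $\Sigma_t-\Sigma_{\tau_j}$ is a forward ergodic sum of $g$ under $Q_1$ when $t>\tau_j$. It is likewise a backward ergodic sum of $-g$ under $Q_0$ when $t<\tau_j$. Both kinds of sum tend to $+\infty$ almost surely.

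So for every $\epsilon>0$ there is an $\ell$, independent of $n$, with $P(|\hat\tau_j-\tau_j|>\ell)\le\epsilon$. For even $j$, use $-g$ instead. Then

$$H(\tau_j|Y^N)\le1+\log(2\ell+1)+\epsilon\log n,$$

and so $I(\tau_j;Y^N)=(1-o(1))\log n$. Now (3) gives $\liminf m(3n)/\log n\ge k/(k+1)$. Since $k$ is arbitrary and $m$ is non-decreasing, this contradicts the hypothesis. ∎

### B. Tightness of the Threshold

No weaker growth bound suffices.

**Theorem 10.** Let $\psi\ge0$ satisfy $\liminf\psi(n)/\log n\ge1$. There is a consistent SE channel with $m(n)\le\psi(n)$ for all large $n$ whose SE optimal inputs induce exactly two output laws.

The proof is in Appendix B. The channel penalizes each run of length $n$ in one input coordinate by about $m(n)$ bits. In a run model like that of [13], two phases can coexist only if $\sum_n2^{-m(n)}<\infty$. We also erase the coordinate in long bursts, which blurs the switching times. This lets the theorem cover bounds such as $\psi(n)=\log n-\sqrt{\log n}$, for which the series diverges.

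The constant 1 remains sharp for channels that, like the DID channel, act on two adjacent inputs and a state.

**Proposition 11.** For every $\beta>1$, some state-driven channel $Y_i=f(X_{i-1},X_i,Z_i)$ with $m(n)\le\beta\log n+O(1)$ has two optimal inputs with different output laws.

The proof, in Appendix C, identifies the capacity problem with the variational principle for the inverse-square Ising chain.

### C. Applicability to the DID Channel

For a state-driven channel, data processing gives

$$m(n)\le I(Z^n;Z_{-\infty}^0)=H(Z^n)-n\bar H(Z)=o(n).$$

Thus an SE optimal input exists and $\bar C_L\to C$. This includes the models $Y_i=X_{i-Z_i}\oplus B_i$ proposed at the end of [1], whenever $(Z,B)$ is finite-valued, stationary and mixing.

If $(Z,B)$ is also a function of a finite Markov chain, then $m$ is bounded and Theorem 9 applies. The optimal output law is then bit-symmetric, since flipping an optimal input gives another optimal input. For the DID channel itself, $m(n)\le1$.

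## VI. Concluding Remarks

Within the class of [1], ergodicity and positive entropy rate are all that can be asserted about a unique optimal input. Further guarantees require control of the output memory, with thresholds at orders $n$ and $\log n$. Two questions remain open.

*a) State-driven realization.* The channels of Theorem 6 compute their messages from input windows of unbounded length. We do not know which processes can be the unique optimum of a state-driven channel.

*b) The optimal DID input.* Theorem 9 settles uniqueness of the optimal DID output. We do not know whether this output determines the optimal input.

## Appendix A: Proof of Theorem 6

Assume $\bar H(\mu_j)\ge c$ for all $j$. Put $b=\lceil3c\rceil$ and $\delta_k=c2^{-k}$. Let $V$ be the label process's fair bits, independent of the input.

By the ergodic theorem, there are sets $T_j^n\subset\mathcal X^n$ with $\mu_j(T_j^n)\to1$ on which the frequency of each fixed word converges uniformly to its $\mu_j$-probability. These sets are disjoint for large $n$. Their union $T^n$ satisfies $\nu(T^n)\to0$ for every SE law $\nu\notin\{\mu_1,\dots,\mu_s\}$.

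A *scheme* with window $w$ is a process $M_i=f(V_{-\infty}^i,X_{i-w}^i)\in\{0,1\}^b$, with $f$ measurable. Its rate under a stationary input $\nu$ is

$$J(\nu)=\bar H(M|V)=\inf_n\tfrac1nH(M^n|V).$$

The next lemma uses the averaging step from Misiurewicz's proof of the variational principle (see [17]).

**Lemma 12.** Fix a scheme. For $X^n\sim P$, put $\Phi_n(P)=\frac1nH(M_{w+1}^n|V)$. Then $\Phi_n(P)\le\sup_\nu J(\nu)+o(1)$ uniformly in $P$. Moreover, $\Phi_n(P)\le J(\mu_j)+o(1)$ uniformly over laws $P$ supported on $T_j^n$.

*Proof.* For fixed $\ell$, the entropy $H(M_{w+1}^{w+\ell}|V)$ is a continuous concave function $F$ of the law of $X^{w+\ell}$. Tile $(w,n]$ by intervals of length $\ell$, leaving at most $2\ell$ positions uncovered, and average over the $\ell$ offsets. Subadditivity and concavity give

$$\Phi_n(P)\le F(\bar P)/\ell+2\ell b/n,$$

where $\bar P$ is the average of the marginals of $P$ on intervals of length $w+\ell$.

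Any sequence of laws with $n\to\infty$ has a subsequence along which these averages converge, for every $\ell$, to the marginals of a stationary law $\nu$. For laws supported on $T_j^n$, the limit is $\mu_j$. Let $n\to\infty$ and then $\ell\to\infty$. ∎

We construct schemes $M^{(k)}$ with windows $w_k$ and rates $J_k$, together with block lengths $n_k\ge k$. We start from $M^{(0)}=0$, and $M^{(k)}$ differs from $M^{(k-1)}$ only at positions with label $k$. For every stationary $\nu$ and every $j$, we require

$$J_k(\nu)\le c-\delta_k,\tag{4}$$

$$J_k(\mu_j)\ge c-2\delta_k,\tag{5}$$

$$J_k(\nu)-J_{k-1}(\nu)\le\delta_k\big(3\nu(T^{n_k})+1/k\big)\qquad(k\ge1).\tag{6}$$

Conditions (4) and (5) hold for $k=0$. Suppose stage $k-1$ is complete. Put $w=w_{k-1}$ and

$$r_j=c-\tfrac32\delta_k-J_{k-1}(\mu_j)\in[\tfrac12\delta_k,\tfrac52\delta_k].$$

Below, $o(1)$ refers to $n\to\infty$ with $k$ fixed.

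### A. The New Stage

Let $\mathcal T_0$ consist of the times $t$ whose distance from the last position $u\le t$ with label $n$ is a positive multiple of $n$. Put $\mathcal T=\mathcal T_0+\sigma$, with a delay $\sigma\in\{0,\dots,n-1\}$ to be chosen. Whether $t\in\mathcal T$ is determined by $V_{-\infty}^t$. The blocks $(t-n,t]$, $t\in\mathcal T$, are disjoint, and the positions they miss have density at most $n2^{-n}$.

For any time $t$ and the realized $V$, list all words in $\mathcal X^n$ that would produce the same values of $M^{(k-1)}$ on $(t-n+w,t]$ as the actual block $X_{t-n+1}^t$. Order them by decreasing $\mu_j$-probability, breaking ties lexicographically. Let $\rho_j(t)\ge0$ be the rank of the actual block, counted from zero.

If $t\in\mathcal T$ and its block lies in $T_j^n$, its *packet* consists of the last $\lceil nr_j\rceil$ binary digits of $\rho_j(t)$. If the block lies outside $T^n$, the packet is empty. Write the packet, $b$ bits at a time, in the positions of $(t,t+n]$ with label $k$. Truncate it if these positions run out, and fill unused space with zeros. This defines $M^{(k)}$, a scheme with window $w_k=\max(w,2n)$.

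### B. Upper Bounds

Let $p_j=\nu(T_j^n)$ and $p_0=1-\sum_{j\ge1}p_j$. Given $V$, a packet has entropy at most $\log(s+1)+\sum_{j\ge1}p_j\lceil nr_j\rceil$. Packets have density at most $1/n$. Hence

$$J_k(\nu)-J_{k-1}(\nu)\le\sum_{j\ge1}p_jr_j+o(1),\tag{7}$$

uniformly in $\nu$ and $\sigma$. This gives (6) for large $n$.

Next, condition on which of $T_1^n,\dots,T_s^n$, if any, contains $X^n$. This costs at most $\log(s+1)$ bits. Lemma 12 and (4) for stage $k-1$ give, again uniformly,

$$J_{k-1}(\nu)\le\sum_{j\ge1}p_jJ_{k-1}(\mu_j)+p_0(c-2\delta_k)+o(1).$$

Adding (7) yields $J_k(\nu)\le c-\frac32\delta_k+o(1)$, which gives (4) for large $n$.

### C. Lower Bound

Put $e_j=\bar H(\mu_j)-J_{k-1}(\mu_j)+\delta_k/4$. Since $\bar H(\mu_j)\ge c$, we have $e_j>r_j$. Under the input $\mu_j$, call a time $t$ *good* if:

- its block lies in $T_j^n$;
- $\rho_j(t)<2^{ne_j}$;
- the positions with label $k$ in $(t,t+n]$ can hold $\lceil nr_j\rceil$ bits.

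The probability $\epsilon_j$ that a fixed time is bad tends to zero. This is clear for the first condition. For the third, it follows from the ergodic theorem and $b2^{-k}\ge3\delta_k>r_j$.

For the second condition, $\rho_j(t)+1$ is at most the total $\mu_j$-probability of the list divided by that of the actual block. The numerator is the conditional probability, given $V$, of the observed values of $M^{(k-1)}$. By the Shannon-McMillan-Breiman theorem and its conditional version [18], the normalized logarithm of this ratio tends in probability to $\bar H(\mu_j)-J_{k-1}(\mu_j)<e_j$.

The $n$ events $\{0\in\mathcal T_0+\sigma\}$ are disjoint. We can therefore choose $\sigma$ so that

$$\sum_jP_{\mu_j}(0\in\mathcal T,\ 0\text{ is bad})\le\frac1n\sum_j\epsilon_j.$$

With this choice, bad blocks and uncovered positions together have density $o(1)$ under every $\mu_j$.

Now describe $X$ to an observer who knows $V$ and $M^{(k)}$, and hence also $M^{(k-1)}$. Use one bit per block to say whether it is good. Send bad blocks and uncovered positions verbatim. For a good block, send the digits of $\rho_j(t)$ missing from its packet, of which there are at most $n(e_j-r_j)+1$. This shows that

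$$\bar H(\mu_j)\le J_k(\mu_j)+e_j-r_j+o(1).$$

Equivalently, $J_k(\mu_j)\ge c-\frac74\delta_k-o(1)$. Taking $n_k=n$ large enough gives (4)–(6) and completes the induction.

### D. The Limiting Channel

Put $M_i=M_i^{(\kappa_i)}$. Link each position $i$ with label $k$ to the $w_k$-th earlier position with that label, which lies at least $w_k$ steps back. Take $\xi=V$ and $A_i=V_i$. By Lemma 4, this is a consistent SE channel with $\lambda=0$.

The processes $Y$ and $(V,K,M)$ are stationary functions of each other, and $K$ is independent of $(X,V)$. Hence $\bar H(Y)=1+b+\bar H(M|V)$ and $\bar H(Y|X)=1+b$. Labels above $k$ have density $2^{-k}$, so

$$J_k(\nu)\le I(\nu)=\bar H(M|V)\le J_k(\nu)+b2^{-k}.$$

By (4) and (5), $C=c$ and every $\mu_j$ is optimal.

For any other SE input $\nu$, choose $k$ such that $3\nu(T^{n_l})+1/l\le1/2$ for all $l>k$. Since $\sum_{l>k}\delta_l=\delta_k$, conditions (4) and (6) give $I(\nu)\le c-\delta_k/2<c$. By ergodic decomposition, the optimal inputs are exactly the mixtures of the $\mu_j$.

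It remains to bound $m(n)$. Fix $x$. The past outputs are independent of $(V^n,K^n)$, so

$$I_x(Y^n;Y_{-\infty}^0)\le\sum_{i=1}^nH_x(G_i|V^n,K^n).$$

Consider the length $i-j$ of the link ending at $i$, together with the table of the map $x_j^i\mapsto M_i$. This pair is a countably valued function of $V_{-\infty}^i$ that does not involve $x$. By martingale convergence, it can be guessed from $V_1^i$ with error probability tending to zero as $i\to\infty$. Also $P(j\le0)\to0$. By Fano's inequality, the $i$th summand tends to zero uniformly in $x$ and $n\ge i$. Thus $m(n)=o(n)$. ∎

## Appendix B: Proof of Theorem 10

### A. Choice of Labels and Erasures

The function $\phi(t)=\inf_{n\ge2^t}\psi(n)-6$ is non-decreasing and at least $t-o(t)$. Build a set $D$ of labels greedily, including $t$ whenever $|D\cap[1,t-1]|+1\le\phi(t)$. If $t$ is omitted, then fewer than $t-\phi(t)+1$ labels up to $t$ have been omitted. So $D$ has density one, and

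$$|D\cap[1,\log n]|+6\le\psi(n)\quad\text{for all large }n.\tag{8}$$

Let $u(n)$ be the expected number of distinct labels from $D$ among $\kappa_1,\dots,\kappa_n$. Labels above $\log n$ contribute at most 2, so $u(n)\le|D\cap[1,\log n]|+2$. Label $k$ is absent with probability at most $(1-2^{-k})^{\lfloor n/k\rfloor}$. For each $\epsilon>0$, this tends to zero uniformly over $k\le(1-\epsilon)\log n$. Hence $u(n)\sim\log n$.

Apply Lemma 5 with

$$\eta_n=\frac{\log n+2\log\log(4n)-u(n)}{\log n}\qquad(n\ge2).$$

Let $E_i$ indicate that $\zeta_i\ne0$. For a binary process $S$ independent of $\zeta$, let $\tilde S_i=S_i$ when $E_i=0$, and let $\tilde S_i$ be an erasure otherwise.

**Lemma 13.** There is an integer $a\ge1$ such that every non-constant SE binary process $S$ satisfies

$$\bar H(\tilde S|E)\le\sum_n\rho_n\big(u(n)+a-1\big),$$

where $\rho_n$ is the probability that a run of length $n$ starts at time 0.

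*Proof.* Let $t_1<t_2<\cdots$ be the starts of runs in $[2,N]$. Write $t'$ for the first unerased position at or after $t$. Given $E$, the word $\tilde S^N$ is determined by $S_1$ and the list $t_1',t_2',\dots$, with repetitions. The bit $S_1$, the length of the list and $t_1$ cost $O(\log N)$ bits.

Define a probability law by $q(0)=1/2$ and $q(l)\propto1/(l\log^2(2l))$ for $l\ge1$. Given $E$ and $t_{j-1}'$, encode $t_j'$ using the law of $(t_{j-1}'+l)'$ with $l\sim q$. Write $n=t_j-t_{j-1}$. There are two cases.

- If $t_j\le t_{j-1}'$, then $l=0$ produces $t_j'$. Its probability is $1/2\ge nq(2n)$.
- Otherwise $l_0=t_j-t_{j-1}'\in[1,n]$ produces $t_j'$, with probability at least $q(2n)$. If the $n$ positions starting at $t_j$ are all erased, then each of $l_0,\dots,l_0+n-1$ produces $t_j'$, with total probability at least $nq(2n)$.

Since $E$ is independent of $S$, the expected code length given $S$ is at most

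$$-\log q(2n)-P(E_1=\dots=E_n=1)\log n\le u(n)+O(1),$$

by the choice of $\eta_n$. The constant depends on neither $n$ nor $S$. Sum over the runs, divide by $N$ and let $N\to\infty$. ∎

### B. The Channel

The input is $X_i=(S_i,U_i,U_i')\in\{0,1\}\times\{0,1\}\times\{0,1\}^a$, and $b=1$. Declare $(j,i)$ a link if $j$ and $i$ are consecutive occurrences of a label in $D$ and $S_j^i$ is constant. Its message is $U_i$.

The side output is $(V_i,\tilde S_i,\tilde U_i)$. Here $\tilde U_i=U_i'$ if $S_{i-1}=S_i$, and otherwise $\tilde U_i$ is fresh uniform noise. Lemma 4 applies with $\lambda_-=1$.

Under $W_x$, the processes $\tilde U$, $\tilde S$ and $(V,K,G)$ are independent, so their contributions to $I_x(Y^n;Y_{-\infty}^0)$ add. The first contributes zero, and the second at most $H(\zeta_0)=2$.

For the third, the entropy on $[1,n]$ given the past is $3n$ minus the expected number of links ending in $[1,n]$. The unconditional entropy is at most $H(\kappa_0)+3n$ minus the expected number of links contained in $[1,n]$. At most one link per label crosses the left boundary, so the difference is at most $2+u(n)$. Thus $m(n)\le u(n)+4\le\psi(n)$ for large $n$, by (8).

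For a stationary input,

$$\bar H(Y)\le\bar H(\tilde S)+3+a,$$

$$\bar H(Y|X)=\bar H(E)+3-P(0\text{ is linked})+aP(S_0\ne S_1).$$

Let $p=P(\kappa_0\in D)$, and suppose that the input $\nu$ is SE with $S$ non-constant. Within a run, the unlinked positions with labels in $D$ are exactly the first occurrences of those labels. Hence $P(0\text{ is linked})=p-\sum_n\rho_nu(n)$. Also $P(S_0\ne S_1)=\sum_n\rho_n>0$. Since $\bar H(\tilde S)-\bar H(E)=\bar H(\tilde S|E)$, Lemma 13 gives

$$I(\nu)\le p+a-\sum_n\rho_n<p+a.$$

If $S$ is constant, then $\tilde S$ is independent of the other outputs, and $I(\nu)\le p+a$. Equality holds exactly when $(V,K,G,\tilde U)$ is i.i.d. uniform, which is achieved by i.i.d. uniform $(U,U')$. So $C=p+a$, and the SE optimal inputs induce exactly two output laws, one for $S\equiv0$ and one for $S\equiv1$. ∎

## Appendix C: Proof of Proposition 11

We use the following theorem of Imbrie and Newman [14], in the normalization of [15, Corollary 5]. Consider binary spins with Gibbs weight

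$$\exp\Big(\sum_{i<j}\mathcal J_{j-i}\mathbf 1\{s_i=s_j\}\Big),\qquad\mathcal J_r=\beta/r^2\quad(r\ge2).$$

If $\beta>1$ and $\mathcal J_1$ is large enough, there is spontaneous magnetization. In particular, there are two distinct stationary Gibbs measures. We may assume $\beta\le2$, and we choose an integer $a$ such that $\mathcal J_1=a\ln2$ is large enough.

Let $\pi(i)$ be the previous position with the same label as $i$, and let $p(r)=P(i-\pi(i)=r)$. For $r\ge2$, take $k=\lceil\log2r\rceil\le r$. The word $10^{k-1}$ cannot overlap itself, so a union bound over intermediate occurrences gives

$$p(r)\ge4^{-k}(1-r2^{-k})\ge\frac1{32r^2}.$$

Put $b=100$, $\gamma_1=0$, and $\gamma_r=\beta\log e/(r^2p(r))$ for $r\ge2$. Then $\gamma_r<b$. Given $V$, let $N_i\in\{0,1\}^b$ be independent, with laws depending only on $i-\pi(i)$ and entropies $b-\gamma_{i-\pi(i)}$. Give each position two independent uniform pads $K_i(0),K_i(1)\in\{0,1\}^b$.

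On the input $(S_i,U_i,U_i')\in\{0,1\}^{1+b+a}$, the channel outputs

$$Y_i=\big(S_i,\ V_i,\ K_i(S_i),\ U_i\oplus N_i\oplus K_{\pi(i)}(S_i),\ \tilde U_i\big),$$

with $\tilde U_i$ as in Appendix B. The state consists of $V_i$, $N_i$, the pads at $i$ and $\pi(i)$, and the noise for $\tilde U_i$. It is a finite-valued stationary function of an i.i.d. process, so it is mixing.

Condition on the input, the past outputs and the first three components of $Y_i$. If $S_{\pi(i)}=S_i$, the fourth component has entropy $b-\gamma_{i-\pi(i)}$. Otherwise its pad has been neither revealed nor used, and its entropy is $b$. Bounding $\bar H(Y)$ by $\bar H(S)+1+2b+a$ gives

$$I(\nu)\le\bar H(S)+\log e\sum_{r\ge1}\mathcal J_r\,P(S_0=S_r).$$

Equality holds when $(U,U')$ is i.i.d. uniform and independent of $S$. By the variational principle for absolutely summable interactions [19, Chapter 15], the right-hand side is maximized exactly by the stationary Gibbs measures. Since $S$ is part of the output, there are two optimal inputs with different output laws.

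Finally, compare the entropy of $Y^n$ with and without the past, as in Appendix B. Only $\kappa_0$ and the pairs $(\pi(i),i)$ crossing the left boundary contribute. Therefore

$$m(n)\le2+\sum_{r\ge2}\min(r,n)\,p(r)\gamma_r=\beta\log n+O(1).\qquad∎$$
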